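# Sharp Limits on Classical Reformulations of Moment-based Joint Chance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Guan showed that a data-driven chance constraint (DCC) over a $\phi$-divergence confidence set is equivalent to one classical chance constraint with a perturbed risk level. We determine how far this reduction extends to their moment-based confidence set. We allow $M$ classical chance constraints with arbitrary distributions and risk levels, chosen independently of the inequality system, and measure the worst-case factor lost in the risk level.

For arbitrarily many linear inequalities in $K$ random parameters, the optimal factor is asymptotic to $K^2/(2(K\ln K+\ln M))$ whenever this quantity tends to infinity. Hence one Gaussian constraint is asymptotically as good as any $K^{o(K)}$ constraints. For $m$ inequalities and fixed $M$, the factor is asymptotic to $r/(2\ln r)$ as $r=\min\{m,K\}\to\infty$. For $m\le K$ two-sided inequalities centered at the estimated mean, with $M$ fixed and $m$ large, it has order $(m\ln m)^{1/(M+1)}/\ln m$, so each additional constraint lowers the exponent.

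*Key words:* chance constraints; moment ambiguity; perturbed risk level; lower bounds

## 1 Introduction

### 1.1 Motivation and Literature Review

A DCC requires an uncertain inequality system to hold with high probability under every distribution in a confidence set $\mathcal D$:
$$\inf_{\mathbb P\in\mathcal D}\mathbb P\{\xi\in C\}\ge1-\alpha,\qquad C=\{\xi\in\mathbb R^K:\bar A(x)\xi\le\bar b(x)\}.\tag{1}$$
Here $x$ is the decision and $\alpha\in(0,1)$ is the risk level.

Jiang and Guan [10] treat two types of confidence set, with different outcomes. For a $\phi$-divergence ball, their Theorem 2 turns (1) into a classical chance constraint whose distribution and risk level do not depend on $C$. For the moment-based set of Delage and Ye [6], their joint reformulation is bilinear, and they supply a conservative approximation and a relaxation. We ask whether a suitable nominal distribution, or a family of them, can bring the second model within reach of the first.

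For a single inequality the answer is yes. The moment-based DCC is then a robust constraint over an ellipsoid (see Calafiore and El Ghaoui [3] and Zhang et al. [17]), which is a classical chance constraint with risk level zero. For $m$ inequalities, enlarging the ellipsoid as in the Bonferroni approximation loses a factor of about $\min\{m,K\}$. The worst-case probability of a given polyhedron is described by Olkin and Pratt [13], Vandenberghe et al. [16], and Zymler et al. [18].

The closest work on nominal distributions concerns other confidence sets. Tseng et al. [15] and Heinlein et al. [9] study perturbed risk levels for several distances between distributions. Lam and Li [12] optimize the sampling distribution for parametric confidence sets. We know of no published lower bound covering all nominal distributions for the moment-based set.

Several of our tools come from other areas. The order $r/\ln r$ of the Gaussian upper bound is familiar for symmetric bodies from the argument of Dvoretzky and Rogers [7]. The matrix barrier in Section 3 is due to Batson et al. [2], in the form used by Allen-Zhu et al. [1]. The volume estimates in Section 4.2 adapt ideas of Carl and Pajor [4] and Gluskin [8].

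### 1.2 Model Settings and Reformulation Loss

For $\Lambda\succ0$, $\gamma_1\ge0$ and $\gamma_2>0$, let
$$\mathcal D_1=\{\mathbb P:(\mathbb E\xi-\mu)^\top\Lambda^{-1}(\mathbb E\xi-\mu)\le\gamma_1,\ \ \mathbb E(\xi-\mu)(\xi-\mu)^\top\preceq\gamma_2\Lambda\}.$$
Put $V(C)=\sup_{\mathbb P\in\mathcal D_1}\mathbb P\{\xi\notin C\}$, so that the DCC reads $V(C)\le\alpha$.

We call a classical chance constraint a *test*. It consists of a Borel probability measure $Q$ on $\mathbb R^K$ and a level $\beta$, and $C$ *passes* it if $Q(C)\ge\beta$. A family of tests is a *$\rho$-reformulation* on a class $\mathcal C$ of polyhedra if, for every $C\in\mathcal C$,
$$V(C)\le\alpha/\rho\quad\Longrightarrow\quad C\text{ passes all the tests}\quad\Longrightarrow\quad V(C)\le\alpha.\tag{2}$$
The tests may depend on $\mathcal D_1$, $\alpha$ and $\mathcal C$, but not on $C$. Let $\rho_M(\mathcal C)$ be the infimum of the factors $\rho\ge1$ attainable with $M$ tests. In these terms, [10, Theorem 2] attains $\rho=1$ with $M=1$ for density-based sets.

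With $r=\min\{m,K\}$, our results are as follows. All are uniform in $\alpha$ and in the parameters of $\mathcal D_1$.

| Class | Optimal factor | Regime |
|---|---|---|
| $\mathcal P$: all polyhedra (Theorem 1) | $\sim\dfrac{K^2}{2(K\ln K+\ln M)}$ | this quantity tends to infinity |
| $\mathcal P_m$: at most $m$ inequalities (Theorem 2) | $\sim\dfrac{r}{2\ln r}$ | $M$ fixed, $r\to\infty$ |
| $\mathcal T_m$: at most $m$ inequalities $\lvert a_i^\top(\xi-\mu)\rvert\le1$ (Theorem 3) | $\Theta_M\Big(\dfrac{(m\ln m)^{1/(M+1)}}{\ln m}\Big)$ | $M$ fixed, $m$ large, $K\ge m$ |

Section 2 reduces the problem to ellipsoids and analyzes one Gaussian test. Section 3 treats $\mathcal P$, Section 4 treats $\mathcal P_m$ and $\mathcal T_m$, and Section 5 concludes. Appendix A states the cited results (F1)–(F3).

**Notation.** After an affine change of variables, $\mu=0$ and $\gamma_2\Lambda=I$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Phi$ for the standard normal distribution function. We put $\hat v=v/|v|$, $\sigma(v)=|v|/\sqrt K$, and $E_H=\{v:v^\top Hv\le1\}$ for $H\succeq0$. A finite family $(z_l)$ is *admissible* if $\sum_lz_lz_l^\top\preceq I$.

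## 2 DCC with One Nominal Distribution

### 2.1 Reduction to Ellipsoids

If $0\in\operatorname{int}C$, write $C=\{v:a_i^\top v\le1\ \forall i\}$ and define
$$h(v)=\max_i|a_i^\top v|,\qquad W(C)=\min\{\operatorname{tr}H:H\succeq0,\ H\succeq a_ia_i^\top\ \forall i\}.$$
Otherwise $V(C)=1$, and we set $W(C)=\infty$. Note that $W(\lambda C)=W(C)/\lambda^2$ and $W(C\cap C')\le W(C)+W(C')$.

A *witness* for $C$ is a finite measure $\eta$ on the complement of $C$ with $\int v\,d\eta=0$ and $\int vv^\top d\eta\preceq I$. A witness of mass $w$ gives $V(C)\ge\min\{w,1\}$: scale it down if necessary and put the remaining mass at the origin. The next lemma is a form of the standard Chebyshev duality [13, 16].

**Lemma 1** *Let $0\in\operatorname{int}C$ and $W=W(C)$.*

*(i) $W$ is the maximum of $\sum_lh(z_l)^2$ over admissible families.*

*(ii) $W/(1+W)\le V(C)\le W$. If $C=-C$, then $C$ has witnesses of every mass below $W$.*

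*Proof:* Every feasible $H$ satisfies $h(z)^2\le z^\top Hz$. This gives $\sum_lh(z_l)^2\le W$ and, by Markov's inequality, $V(C)\le W$. Semidefinite duality gives $W=\max\{\sum_ia_i^\top Y_ia_i:Y_i\succeq0,\ \sum_iY_i\preceq I\}$. Splitting the $Y_i$ into rank-one terms proves (i).

Take an optimal family, discard terms with $h(z_l)=0$, and choose signs so that $\max_ia_i^\top z_l=h(z_l)$. For $0<\theta<1$, put mass $\theta^2h(z_l)^2$ at $z_l/(\theta h(z_l))\notin C$. The resulting measure $\eta$ has mass $w=\theta^2W$ and second moment at most $I$. Its first moment $e$ satisfies $ee^\top\preceq wI$, so $(\eta+\delta_{-e})/(1+w)\in\mathcal D_1$. Letting $\theta\uparrow1$ gives the lower bound. If $C=-C$, the symmetrization of $\eta$ is a witness. ∎

**Lemma 2** *Let $\mathcal C$ be one of the three classes, and let $w>0$.*

*(i) If some $M$ tests are passed by every $C\in\mathcal C$ with $W(C)\le1$, and jointly by no $C\in\mathcal C$ with $W(C)>w$, then $\rho_M(\mathcal C)\le w+1$.*

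*(ii) Suppose that any $M$ tests passed by every $C\in\mathcal C$ with $W(C)\le1$ are also passed by a common $U\in\mathcal C$ having a witness of mass $w$. Then $\rho_M(\mathcal C)\ge w$.*

*Proof:* (i) Apply the tests to $\sqrt{\alpha/w}\,C$. Passing gives $V(C)\le W(C)\le\alpha$. Conversely, $V(C)\le\alpha/(w+1)$ gives $W(C)\le\alpha/w$ by Lemma 1.

(ii) Apply the tests of a $\rho$-reformulation to $\lambda C$, where $\lambda^2=\rho/\alpha$. Every $C$ with $W(C)\le1$ passes, so some $U$ as described passes and $V(\lambda U)\le\alpha$. Since $\lambda U$ has a witness of mass $w\alpha/\rho$, we obtain $w\le\rho$. ∎

To bound $W$, order the rows greedily. Let $a_j$ be a row farthest from $F_{j-1}=\operatorname{span}(a_1,\dots,a_{j-1})$, and let $d_j$ be its distance from that subspace. Beyond the rank of the rows, set $d_j=0$ and let $F_{j-1}$ be their span. Then $d_1\ge d_2\ge\cdots$. For a subspace $F$, let $W_F$ be the maximum in Lemma 1(i) over families in $F$.

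**Lemma 3** *For every $j$, $\sqrt W\le\sqrt{W_{F_{j-1}}}+\sqrt K\,d_j$. If $1=j_0\le\dots\le j_s$ and $j_s$ exceeds the rank of the rows, then*
$$\sqrt W\le\sum_{k<s}\sqrt{j_{k+1}-j_k}\;d_{j_k}.$$

*Proof:* Orthogonal projections preserve admissibility. By Minkowski's inequality, $\sqrt W\le\sum_F\sqrt{W_F}$ for any orthogonal decomposition of $\mathbb R^K$. If $F\perp F_{j-1}$, then $h(z)\le d_j|z|$ on $F$, so $W_F\le d_j^2\dim F$. Both bounds follow. ∎

### 2.2 The Gaussian Reformulation

**Proposition 1** *As $r\to\infty$, $\rho_1(\mathcal P_m)\le(1+o(1))\,r/(2\ln r)$. The same holds for $\mathcal P$ with $r=K$.*

*Proof:* Fix a small $\varepsilon>0$ and let $g\sim N(0,I)$. Take $Q$ to be the law of $g/(1+\varepsilon)$ and $\beta=\Phi(\varepsilon)$. If $\operatorname{tr}H\le1$, then $|H^{1/2}g|$ is convex and 1-Lipschitz in $g$, with mean at most 1. By (F2), $Q(E_H)\ge\beta$. Hence every $C$ with $W(C)\le1$ passes.

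Now let $C$ pass. Since $\beta>1/2$, we have $0\in\operatorname{int}C$. The first row alone gives $d_1\le(1+\varepsilon)/\varepsilon$.

Suppose $d_j>0$. In Gram–Schmidt coordinates, $a_i^\top g=d_ig_i+c_i$ for $i\le j$, with $c_i$ linear in $g_1,\dots,g_{i-1}$. By symmetry, with probability at least $1/2$, at least $j/2$ of the $c_i$ are nonnegative. If $g/(1+\varepsilon)\in C$, each such index has $g_i\le x:=(1+\varepsilon)/d_j$. By successive conditioning, the product $\prod_{i:c_i\ge0}\mathbf 1\{g_i\le x\}/\Phi(x)$ has mean one. Therefore
$$\Phi(\varepsilon)\le\tfrac12+\Phi(x)^{j/2}.$$
It follows that $d_j\le(1+\varepsilon+o(1))/\sqrt{2\ln j}$ as $j\to\infty$. Lemma 3 with breakpoints $1,\lceil r^{1-\varepsilon}\rceil,r+1$ gives $W(C)\le(1+O(\varepsilon))\,r/(2\ln r)$ for large $r$. Apply Lemma 2(i). ∎

## 3 DCC with Arbitrarily Many Inequalities

We prove the lower bound of the following theorem in Section 3.1 and the upper bound in Section 3.2.

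**Theorem 1** *For $K\ge2$ and $M\ge1$, put $B=K\ln K+\ln M$ and $T=K^2/(2B)$. For every $\varepsilon>0$ there is $T_0$, depending only on $\varepsilon$, such that $T\ge T_0$ implies*
$$(1-\varepsilon)T\le\rho_M(\mathcal P)\le(1+\varepsilon)T.$$

Note that large $T$ forces large $K$.

### 3.1 The Lower Bound

A polyhedron can fail a test by an arbitrarily small amount, so concentration of $Q(C)$ alone does not control failure. Instead we sample a short list of points that certifies the failure.

**Proposition 2** *Let $0<\varepsilon\le1/10$, $L=2/\sqrt\varepsilon$ and $t\ge2L+2$. Suppose that $Q(E_H)\ge\beta$ whenever $\operatorname{tr}H\le1$. Let $g_1,\dots,g_m$ be independent $N(0,I/K)$ vectors, and let $U=\{v:\max_i|g_i^\top v|\le t\}$. Then the event $\mathcal B=\{Q(U)<\beta,\ \max_i|g_i|\le2\}$ satisfies*
$$\ln\Pr(\mathcal B)\le K\Big[\ln(2m)+25\varepsilon^{-3}-\tfrac12(1-5\varepsilon)(t-2L)^2\Big].\tag{3}$$

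*Proof:* We may assume that $\mathcal B$ is nonempty. The proof has four parts.

**(Barrier)** For $A\succeq0$, define
$$\Gamma(A)=\min_{u>\|A\|}\Big\{u+\tfrac1K\operatorname{tr}(uI-A)^{-1}\Big\}.$$
Then $\Gamma(0)=2$. Let $u$ be the minimizer and $R=(uI-A)^{-1}$. Optimality gives $\operatorname{tr}R^2=K$, and hence $\operatorname{tr}R\le K$. Put
$$H=\frac{(1-2\varepsilon)R^2+\varepsilon R}{K},\qquad\mathcal E=\{v\in E_H:|v|\ge L+1\},$$
so that $\operatorname{tr}H\le1-\varepsilon$.

For $v\in\mathcal E$, take the unique $\kappa>0$ for which $y=(I+\kappa R)^{-1}v$ satisfies $|v-y|=L$. Set $s=\varepsilon/(y^\top Ry)$. We have $|y|\ge1$, $y^\top Ry\le K/\varepsilon$ and $y^\top R^2y\le K/(1-2\varepsilon)$. Thus $s\ge\varepsilon^2/K$, and the Sherman–Morrison formula gives
$$\Gamma(A+syy^\top)\le\Gamma(A)+\frac{s\,y^\top R^2y}{K(1-\varepsilon)}\le\Gamma(A)+\frac{s}{1-3\varepsilon}.\tag{4}$$

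**(Random slabs)** Let $w\sim N(0,\Sigma)$ with $\Sigma=\varepsilon R/(16K)$. We claim that every $v\in\mathcal E$ satisfies
$$\Pr\{|w|^2\le\varepsilon,\ w^\top v>1\}\ge q(v):=\exp(-19Ks/\varepsilon^2).\tag{5}$$
Put $x=(v-y)/(L^2+\kappa y^\top Ry)$. Using $v-y=\kappa Ry$, we obtain
$$x^\top v=1,\qquad|x|\le\sqrt\varepsilon/2,\qquad x^\top R^{-1}x\le1/(y^\top Ry).$$
Hence $D:=x^\top\Sigma^{-1}x\le16Ks/\varepsilon^2$. By Markov's inequality and symmetry, the set
$$\mathcal G=\{w:|w|\le\sqrt\varepsilon/2,\ \ w^\top v>0,\ \ x^\top\Sigma^{-1}w\le\sqrt D\}$$
has probability at least $3/8-\Phi(-1)>1/5$. Its translate $x+\mathcal G$ lies in the event in (5). By the Gaussian shift formula, the translate has probability at least $\frac15e^{-\sqrt D-D/2}\ge e^{-3-D}$. Since $Ks/\varepsilon^2\ge1$, this proves (5).

If $|w|^2\le\varepsilon$, then $Q(E_{H+ww^\top})\ge\beta$. Consequently $Q\{v\in E_H:w^\top v>1\}\le Q(E_H)-\beta$. Averaging over $w$ gives $\int_{\mathcal E}q\,dQ\le Q(E_H)-\beta$.

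For an outcome in $\mathcal B$, the set $U$ contains the ball of radius $L+1$. Therefore
$$Q(\mathcal E\setminus U)\ge Q(E_H)-Q(U)>\int_{\mathcal E}q\,dQ.\tag{6}$$
In particular, $Q(\mathcal E)>0$ for every $A$.

**(Sampling)** Run the following process independently of the $g_i$. Start with $A=0$ and $S=0$. While $S<1/\varepsilon$, draw $v$ from the distribution proportional to $q\mathbf 1_{\mathcal E}\,dQ$ for the current $A$. Then add $syy^\top$ to $A$ and add $s$ to $S$. Denote the successive values by $v_l,y_l,s_l,q_l$.

By (4), $\Gamma(A)\le2+S/(1-3\varepsilon)$ throughout. Since $R\succeq I/u$ and $|y|\ge1$, each step has $s\le\varepsilon u\le\varepsilon\Gamma(A)\le2$. The process stops after at most $K\varepsilon^{-3}+1$ steps, with $1/\varepsilon\le S\le1/\varepsilon+2$ and
$$\sum_ls_ly_ly_l^\top\preceq\lambda I,\qquad\lambda:=2+\frac S{1-3\varepsilon}\le\frac S{1-5\varepsilon}.\tag{7}$$

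Fix an outcome in $\mathcal B$. By (6), each factor of $\prod_l\mathbf 1\{v_l\notin U\}/q_l$ has conditional mean at least one. The product therefore has mean at least one. Also $\prod_lq_l^{-1}=e^{19KS/\varepsilon^2}\le e^{25K/\varepsilon^3}$. Hence
$$\Pr\{\text{all }v_l\notin U\mid g_1,\dots,g_m\}\ge e^{-25K/\varepsilon^3}\quad\text{on }\mathcal B.\tag{8}$$

**(Comparison)** Now fix the sampled points instead. If $\max_i|g_i|\le2$ and $v_l\notin U$, then $\max_i|g_i^\top y_l|>t-2L$. The latter event has probability at most $2m\exp(-K(t-2L)^2/(2|y_l|^2))$.

Put $c_l=s_l|y_l|^2/\lambda$. By (7), $\sum_lc_l\hat y_l\hat y_l^\top\preceq I$ and $\sum_lc_l\le K$. By (F1), these events all occur with probability at most
$$(2m)^K\exp\Big(-\frac{KS(t-2L)^2}{2\lambda}\Big).$$
Combining this with (7), (8) and Fubini's theorem proves (3). ∎

*Proof of the lower bound in Theorem 1:* Consider $M$ tests passed by all polyhedra with $W\le1$. Every $E_H$ with $\operatorname{tr}H\le1$ is a decreasing intersection of such polyhedra. Thus Proposition 2 applies to each test.

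Take $m=\lceil K/\varepsilon^2\rceil$, and choose $t\ge 2L+2$ so that the right side of (3) equals $-\ln(2M)$. As $K\to\infty$, uniformly in $M$,
$$t^2=(1+o(1))\frac{2B}{(1-5\varepsilon)K}.$$
Let $G$ have rows $g_i^\top$. By the standard Gaussian norm bounds, with probability tending to one, all $|g_i|^2$ lie in $[1-\varepsilon,4]$ and $\|G\|\le(1+2\varepsilon)\sqrt{m/K}$. By the union bound, some such outcome passes all $M$ tests.

The family $(g_i/\|G\|)$ is admissible, so
$$W(U)\ge\frac{\sum_i|g_i|^4}{t^2\|G\|^2}\ge\frac{(1-6\varepsilon)K}{t^2}\ge(1-11\varepsilon-o(1))T.$$
Since $U=-U$, Lemmas 1(ii) and 2(ii) give the result after rescaling $\varepsilon$. ∎

### 3.2 A Matching Construction

We use two families of tests. The first controls $W$ on subspaces of small dimension, and the second controls the distance of the rows from such a subspace. The proofs are in Appendices B and C.

**Lemma 4** *For large $K$ and any integer $k\ge1$, there are at most $e^{2kK}$ tests, passed whenever $W(C)\le1$, with the following property. Every polyhedron passing them contains the unit ball and satisfies $W_F\le32\lceil\dim F/k\rceil$ for all subspaces $F$.*

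**Lemma 5** *Fix $0<\varepsilon\le1/20$ and put $b=\lceil4/\varepsilon^2\rceil$. Let $K$ be large and $2\ln K\le t^2\le\varepsilon^2K/(4b)$. There are at most*
$$\exp\big((1+9\varepsilon)Kt^2/2-K\ln K+2K\big)$$
*tests, passed whenever $W(C)\le1$, with the following property. Every polyhedron that contains the unit ball and passes them satisfies $d_{\lfloor K/b\rfloor}\le1/((1-\varepsilon)^2t)$.*

*Proof of the upper bound in Theorem 1:* Put $t^2=2(1-10\varepsilon)B/K$, so that $K/t^2=T/(1-10\varepsilon)$. If $t^2<2\ln K$, Proposition 1 already gives $\rho_M(\mathcal P)\le(1+O(\varepsilon))T$.

Otherwise $\ln M\ge10\varepsilon B$, and Lemma 5 applies for large $T$. It uses at most $Me^{-\varepsilon B+2K}\le M/2$ tests. Lemma 4 with $k=\lceil\varepsilon t^2\rceil$ uses at most $e^{4\varepsilon B+2K}\le M/2$ tests. If $C$ passes both families, Lemma 3 with $j=\lfloor K/b\rfloor$ gives
$$\sqrt{W(C)}\le\sqrt{32+8\varepsilon K/t^2}+\frac{\sqrt K}{(1-\varepsilon)^2t}.$$
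Thus $W(C)\le(1+O(\sqrt\varepsilon))T$ for large $T$. Apply Lemma 2(i) and rescale $\varepsilon$. ∎

### 3.3 The Value of Additional Distributions

Substituting $\ln M=xK\ln K$ into Theorem 1 gives the following.

**Corollary 1** *Fix $\theta>0$ and let $K\to\infty$. If $\theta>1$, one test attains the factor $\theta K/(2\ln K)$ on $\mathcal P$. If $\theta<1$, the least number of tests attaining it is $K^{(1/\theta-1+o(1))K}$.*

For example, halving the loss of the Gaussian test takes $K^{(1+o(1))K}$ tests.

**Remark 1** Every density-based DCC covered by [10, Theorem 2] is a test. All our lower bounds therefore hold for any $M$ such DCCs, whatever their divergences, density estimates and tolerances. They also hold for scenario constraints on a fixed sample of any size, with or without a budget of violated scenarios.

## 4 DCC with a Given Number of Inequalities

The proof in Section 3.1 approximates ellipsoids by polyhedra with many rows. When the number of rows is limited, we need different arguments, and the answer depends on the form of the inequalities.

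Throughout, $O$ is a uniformly random orthogonal matrix and $X$ is uniform on the sphere of radius $\sqrt K$, with $K\ge6$. Thus $Ov$ has the law of $\sigma(v)X$. For $n\le K-2$, the density of $(X_1,\dots,X_n)$ is proportional to $(1-|x|^2/K)_+^{(K-n-2)/2}$ and is at most $(2\pi)^{-n/2}$.

Put $\Psi(y)=\Pr\{|X_1|>y\}$. Shifting the tail integral and using $(1-b)_+\le(1-a)_+e^{a-b}$ for $0\le a\le b$ gives
$$\Psi(y_2)\le\exp\Big(-\frac{K-3}{2K}(y_2^2-y_1^2)\Big)\Psi(y_1),\qquad0\le y_1\le y_2.\tag{9}$$

### 4.1 General Inequalities

**Theorem 2** *For each fixed $M$, as $r=\min\{m,K\}\to\infty$,*
$$\rho_M(\mathcal P_m)=(1+o(1))\frac r{2\ln r}.$$

The upper bound is Proposition 1, and the lower bound is proved in Appendix D. Thus the best improvement over the ellipsoidal factor $r$ that a fixed number of classical constraints can make is asymptotically $2\ln r$.

### 4.2 Centered Two-sided Inequalities

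**Theorem 3** *For each $M$ there are $c_M,C_M>0$ and $m_0$ such that, for $m_0\le m\le K$,*
$$c_M\frac{(m\ln m)^{1/(M+1)}}{\ln m}\le\rho_M(\mathcal T_m)\le C_M\frac{(m\ln m)^{1/(M+1)}}{\ln m}.$$

*Proof:* Put $\omega=(m\ln m)^{1/(M+1)}$ and $\sigma_k^2=\omega^k/\ln m$ for $k=1,\dots,M$. The target order is $\omega/\ln m$. We take $m$ large and allow implied constants to depend on $M$.

**(Upper bound)** Let $n_k=\lceil2\sigma_k^2\ln(4m)\rceil=\Theta(\omega^k)$. Test $k$ requires $\Pr\{\sigma_kg\in C\}\ge e^{-n_k}$, where $g\sim N(0,I)$.

Suppose $W(C)\le1$, and let the optimal $H$ have eigenvalues $\lambda_j$. In its eigenbasis, let $D$ be diagonal with entries $\min\{1,(n_k\lambda_j)^{-1/2}\}$. Then $|Da_i|^2\le1/n_k$, so the union bound gives $\Pr\{\sigma_kDg\in C\}\ge1/2$. Also $\det D\ge e^{-n_k/2}$. Comparing densities gives
$$\Pr\{\sigma_kg\in C\}\ge\tfrac12\det D\ge e^{-n_k}.$$

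Let $\nu$ be uniform on the unit ball, and choose $\delta>0$ with $\delta/(1-\delta)<\nu\{v_1>1/2\}$. Replace the first test by the distribution $(1-\delta)\nu+\delta N(0,\sigma_1^2I)$ at level $1-\delta+\delta e^{-n_1}$. Sets with $W\le1$ still pass. Passing the new test implies both the old test and $d_1\le2$.

Now let $C$ pass all the tests. Condition successively in Gram–Schmidt coordinates, and recall that a centered interval has the largest Gaussian measure among its translates. This gives
$$\Pr\{\sigma_kd_j|g_1|\le1\}^j\ge e^{-n_k}\quad\text{for all }j,k.$$
At $j=\lceil4n_k/\ln\omega\rceil$, the bound $\Pr\{|g_1|\le x\}\le x$ yields $d_j^2\le\omega^{1/2-k}\ln m$. At $j=\lceil\omega^{k+1/4}\rceil$, we get $\Pr\{\sigma_kd_j|g_1|>1\}=O(\omega^{-1/4})$, and hence $d_j^2=O(\omega^{-k})$.

Use these $2M$ breakpoints, together with $1$ and $m+1$, in Lemma 3. A block starting at a breakpoint of the first kind has squared contribution $O(\omega^{3/4}\ln m)$. Every other block has squared contribution $O(\omega/\ln m)$; for the last one, use $m=\omega^{M+1}/\ln m$. Thus $W(C)=O(\omega/\ln m)$, and Lemma 2(i) applies.

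**(Choice of scale)** For the lower bound, consider $M$ tests passed by all $C\in\mathcal T_m$ with $W(C)\le1$. Let $p(v)=\Psi(2/\sigma(v))$, with $p(0)=0$. This is the probability that a uniformly oriented centered slab of half-width 2 misses $v$. For a test $(Q,\beta)$, put
$$N_k=\{v:\sigma(v)\le\sigma_k\},\qquad f_k=\int_{N_k}(1-p/2)\,dQ.$$
Define the *index* of the test as the number of $k\in\{1,\dots,M\}$ with $f_k<\beta$.

Some $k\in\{0,\dots,M\}$ is the index of no test. Fix it. Since $f_k$ is nondecreasing in $k$, each test is of one of two kinds:

- *low*, meaning $k\ge1$ and $f_k\ge\beta$;
- *high*, meaning $k<M$ and $f_{k+1}<\beta$.

Put $c=1/(400e^3(M+1))$, $j=\lfloor c\,\omega^{k+1}/\ln m\rfloor$ and $t^2=16\omega^k$. Let $x(v)$ consist of the first $j$ coordinates of $Ov$, and let $U_0=\{v:\max_i|x_i(v)|\le t\}$.

For every $v$ we have $\Pr\{v\notin U_0\}\le jp(v)$. If $k\ge1$ and $v\in N_k$, (9) improves this to $jm^{-3}p(v)\le p(v)/(4M)$. By Markov's inequality and the union bound, we can fix $O$ such that
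$$Q(N_k\setminus U_0)\le\tfrac12\int_{N_k}p\,dQ\ \ \text{(low tests)},\qquad Q(N_{k+1}\setminus U_0)\le2Mj\int_{N_{k+1}}p\,dQ\ \ \text{(high tests)}.\tag{10}$$
In particular, $U_0$ passes every low test.

**(High tests)** Suppose $k<M$. Let $d=\lfloor\frac14\ln\omega\rfloor$, and choose a multiple $n$ of $d$ in $[4j\ln m,5j\ln m]$. Take a $1/2$-net of the unit sphere of $\mathbb R^d$ with at most $5^d$ points. Define $Z$ by imposing $|u^\top z|\le2\sqrt n$ for every net point $u$ on each of $n/d$ disjoint blocks $z$ of $d$ coordinates.

Then $W(Z)\le1/4$, and $Z$ has at most $n5^d\le5\omega^{M+1/2}\le m/4$ two-sided rows. Each block is confined to a ball of radius $4\sqrt n$, whose volume is at most $(32\pi en/d)^{d/2}$. Since $d\ge\ln m/(5(M+1))$, the density bound gives
$$\Pr\{\sigma X\in Z\}\le\Big(\frac{16en}{d\sigma^2}\Big)^{n/2}\le e^{-n}\le m^{-4j}\qquad(\sigma\ge\sigma_{k+1}).$$

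Let $S=\{v:\max_i|x_i(v)|\le2\sqrt j\}$. Intersect $S$ with a random slab of half-width 2 and a random rotation of $Z$. The result belongs to $\mathcal T_m$ and has $W\le3/4$, so it passes every test.

For a high test, write $J=\int_{N_{k+1}}p\,dQ$ and $\Delta=\beta-Q(N_{k+1})+J$, so that $\Delta>J/2$. Averaging over the slab and the rotation yields
$$Q(S\setminus N_{k+1})\ge m^{4j}\Delta.$$
Partition $[-2\sqrt j,2\sqrt j]^j$ into $(4j)^j$ cells of diameter 1. By (10), some cell $Y$ satisfies
$$Q\{v\notin N_{k+1}:x(v)\in Y\}\ge4Mj\Delta\ge\beta-Q(N_{k+1}\cap U_0).\tag{11}$$
Choose a point $y\in Y$ for each high test.

**(The polyhedron)** Let $P$ be the orthogonal projection of $\mathbb R^j$ onto the complement of the chosen points, with $P=I$ if there are none. Since $\operatorname{tr}(I-P)\le M$, the set $\mathcal I=\{i:1-P_{ii}\le2M/j\}$ has at least $j/2$ elements. Define
$$U=\{v:|(Px(v))_i|\le(1+\sqrt{2M})\,t\ \ \forall i\in\mathcal I\}\in\mathcal T_m.$$
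For $i\in\mathcal I$, we have $|((I-P)x)_i|\le\sqrt{2M/j}\,|x|$, so $U\supseteq U_0$. If $x(v)$ lies in a chosen cell, then $|Px(v)|\le1$, so $v\in U$. By (11), $U$ passes all $M$ tests.

Finally, the admissible family $(O^\top e_i)_{i\in\mathcal I}$ gives
$$W(U)\ge\frac{\sum_{i\in\mathcal I}P_{ii}^2}{(1+\sqrt{2M})^2t^2}=\Omega(\omega/\ln m).$$
Lemmas 1(ii) and 2(ii) complete the proof. ∎

## 5 Conclusion

We determined the loss incurred by extending the perturbed-risk reformulation to moment-based joint DCCs. For general inequalities, one Gaussian distribution is asymptotically optimal among any fixed number of distributions. With unrestricted rows, it remains so among $K^{o(K)}$ distributions. For centered two-sided inequalities, each additional distribution lowers the exponent.

These results concern representation and make no claim about computational complexity. Some of the constructions use exponentially many tests or exponentially small probabilities. The trade-off for a given number of rows and growing $M$ remains open.

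## References

[1] Z. Allen-Zhu, Z. Liao, and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.

[2] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

[3] G. Calafiore and L. El Ghaoui. On distributionally robust chance-constrained linear programs. *Journal of Optimization Theory and Applications*, 130, 2006.

[4] B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Inventiones Mathematicae*, 94, 1988.

[5] W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280, 2015. arXiv:1306.2410.

[6] E. Delage and Y. Ye. Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research*, 58, 2010.

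[7] A. Dvoretzky and C. A. Rogers. Absolute and unconditional convergence in normed linear spaces. *Proceedings of the National Academy of Sciences*, 36, 1950.

[8] E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64, 1989.

[9] M. Heinlein, T. Alamo, and S. Lucia. On the risk levels of distributionally robust chance constrained problems. arXiv:2409.01177.

[10] R. Jiang and Y. Guan. Data-driven chance constrained stochastic program. Manuscript, version submitted April 11, 2013.

[11] S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces 9*, 1994.

[12] H. Lam and F. Li. Parametric scenario optimization under limited data: A distributionally robust optimization view. arXiv:1904.11626.

[13] I. Olkin and J. Pratt. A multivariate Tchebycheff inequality. *Annals of Mathematical Statistics*, 29, 1958.

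[14] N. Tomczak-Jaegermann. Computing 2-summing norm with few vectors. *Arkiv för Matematik*, 17, 1979.

[15] S.-H. Tseng, E. Bitar, and A. Tang. Random convex approximations of ambiguous chance constrained programs. *IEEE Conference on Decision and Control*, 2016.

[16] L. Vandenberghe, S. Boyd, and K. Comanor. Generalized Chebyshev bounds via semidefinite programming. *SIAM Review*, 49, 2007.

[17] Y. Zhang, R. Jiang, and S. Shen. Ambiguous chance-constrained binary programs under mean-covariance information. *SIAM Journal on Optimization*, 28, 2018.

[18] S. Zymler, D. Kuhn, and B. Rustem. Distributionally robust joint chance constraints with second-order moment information. *Mathematical Programming*, 137, 2013.

## Appendix A Cited Results

**(F1)** (Gaussian Brascamp–Lieb inequality; [5, Theorem 3(i)].) Let $G$ have independent, identically distributed centered Gaussian entries. Let unit vectors $u_l$ and weights $c_l>0$ satisfy $\sum_lc_lu_lu_l^\top\preceq I$. If each event $A_l$ depends only on $Gu_l$, then $\Pr(\bigcap_lA_l)\le\prod_l\Pr(A_l)^{c_l}$.

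**(F2)** (Kwapień [11], with Gaussian isoperimetry.) Let $\psi$ be convex and 1-Lipschitz, and let $g$ be standard Gaussian. The median of $\psi(g)$ is at most its mean, and hence $\Pr\{\psi(g)\le\mathbb E\psi(g)+\varepsilon\}\ge\Phi(\varepsilon)$ for $\varepsilon\ge0$.

**(F3)** (Tomczak-Jaegermann [14].) The 2-summing norm of an operator of rank at most $n$ is attained within a factor 2 on $n$ vectors. In our notation, if $\dim F=n$, some admissible $z_1,\dots,z_n\in F$ satisfy $\sum_lh(z_l)^2\ge W_F/4$.

## Appendix B Proof of Lemma 4

*Proof:* Include the uniform distribution on the unit ball at level 1. Next take a $1/2$-net of the operator-norm unit ball of $K\times k$ matrices, of size at most $5^{kK}$.

Choose a net matrix with columns $z_l$, a probability vector $p\in\frac1k\mathbb Z^k$, and $k$ signs. Put mass $p_l$ at the signed point $\pm z_l/\sqrt{p_l}$ whenever $p_l>0$, and use level $1/k$. Taking all choices gives at most $1+5^{kK}8^k\le e^{2kK}$ tests. If $W(C)\le1$, then $\sum_lh(z_l)^2\le1$, so some support point has $h\le1$ and $C$ passes.

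Conversely, let $C$ pass, and suppose that a net matrix has $\sum_lh(z_l)^2>2$. Replace each positive $h(z_l)^2$ by the largest multiple of $1/k$ strictly below it. These numbers sum to more than 1, so they can be lowered to a probability vector $p\in\frac1k\mathbb Z^k$. Suitable signs then put every support point outside $C$, a contradiction.

The seminorm $(\sum_lh(z_l)^2)^{1/2}$ is therefore at most $\sqrt2$ on the net, and at most $2\sqrt2$ on the whole ball. Splitting the family in (F3) into groups of at most $k$ vectors gives the result. ∎

## Appendix C Proof of Lemma 5

*Proof:* Put $p_0=Ke^{-(1+9\varepsilon)t^2/2}\le1$ and $j=\lfloor K/b\rfloor$.

**(One row)** Let $X$ be uniform on the sphere of radius $\sqrt K$ in a subspace of codimension at most $K/b$. Fix signs $s_l$ and a set $J$ of at least $\varepsilon K$ coordinates. We claim that
$$\Pr\{s_lX_l>t\text{ for at least }b\text{ indices }l\in J\}\ge p_0^b.\tag{12}$$

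Let $\Pi$ be the projection onto the subspace. At most $2K/(\varepsilon b)\le\varepsilon K/2$ of its diagonal entries are below $1-\varepsilon/2$. Each row has at most $(4b/\varepsilon)^2$ entries exceeding $\varepsilon/(4b)$ in absolute value. Greedy selection therefore gives $b$ disjoint groups in $J$, each of size $n\ge c(\varepsilon)K$. On their union, the diagonal entries of $\Pi$ are at least $1-\varepsilon/2$ and the other entries are at most $\varepsilon/(4b)$ in absolute value.

Let $Y\sim N(0,\Pi)$. Any $i\le2b$ of the selected variables $s_lY_l$ have covariance eigenvalues in $[1-\varepsilon,1+\varepsilon]$. The probability that they all exceed $\tau=(1+\varepsilon)t$ is at most $e^{-it^2/2}$, by the tail bound for their sum. For large $K$ it is at least $e^{-i(1+4\varepsilon)t^2/2}$, by integrating their density over $[\tau,\tau+1]^i$.

Let $N$ count the choices of one index from each group for which all $b$ variables exceed $\tau$. Since $ne^{-t^2/2}\le1$,
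$$\mathbb EN\ge n^be^{-b(1+4\varepsilon)t^2/2},\qquad\mathbb EN^2\le\sum_{i=0}^b\binom bi(ne^{-t^2/2})^{b+i}\le(2n)^be^{-bt^2/2}.$$
Thus $\Pr\{N>0\}\ge(n/2)^be^{-b(1+8\varepsilon)t^2/2}$.

Realize $X$ as $\sqrt K\,Y/|Y|$. The event in (12) holds if $N>0$ and $|Y|\le(1+\varepsilon)\sqrt K$. The second condition fails with probability at most $e^{-\varepsilon^2K/2}$, which is less than half the preceding bound. Absorbing constants into $e^{-b\varepsilon t^2/2}$ proves (12).

**(All rows)** Call $(a_1,\dots,a_j)$ *separated* if each $|a_i|\le1$ and each $a_i$ is at distance at least $1/t$ from the span of its predecessors. Let $f_1,\dots,f_j$ be its Gram–Schmidt basis, and let $O$ be uniformly random with columns $o_l$. Say that row $i$ *covers* $l$ if $\sqrt K|a_i^\top o_l|>1$.

Reveal the vectors $\sqrt K\,O^\top f_i$ in order. Each is uniform on the sphere orthogonal to its predecessors. The number $\sqrt K\,a_i^\top o_l$ is an already revealed term plus the $l$th coordinate of the new vector times a coefficient of at least $1/t$. Choose $s_l$ to match the sign of the revealed term.

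While at least $\varepsilon K$ indices are uncovered, (12) shows that the next row covers $b$ more with conditional probability at least $p_0^b$. Since $K-jb<\varepsilon K$, fewer than $\varepsilon K$ indices remain uncovered with probability at least $p_0^K$.

**(The tests)** The set of separated tuples has an internal $\varepsilon/\sqrt K$-net, in the maximum row distance, of size at most $e^{K^3}$. Draw $\lceil2K^3p_0^{-K}\rceil$ independent orthogonal matrices. With positive probability, every net tuple leaves fewer than $\varepsilon K$ indices uncovered for one of them. Fix such a collection. For every separated tuple, some matrix in it satisfies
$$\#\{l:\sqrt K\max_i|a_i^\top o_l|\le1-\varepsilon\}<\varepsilon K.\tag{13}$$

Put $\theta=\sqrt{1-\varepsilon}$. For each matrix and each choice of $K$ signs, use the uniform distribution on the $K$ signed points $\pm\theta\sqrt K\,o_l$, at level $\varepsilon$. The number of tests is within the stated bound. If $W(C)\le1$, the mean of $h^2$ on these points is at most $1-\varepsilon$, so $C$ passes.

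Conversely, let $C$ contain the unit ball and pass for every choice of signs. Then each matrix has at least $\varepsilon K$ indices with $h(\theta\sqrt K\,o_l)\le1$. If $d_j\ge1/((1-\varepsilon)\theta t)$, the tuple $(1-\varepsilon)\theta(a_1,\dots,a_j)$ is separated, which contradicts (13). Hence $d_j\le1/((1-\varepsilon)^2t)$. ∎

## Appendix D Proof of Theorem 2

*Proof:* Consider $M$ tests passed by every $C\in\mathcal P_m$ with $W(C)\le1$. Fix $0<\varepsilon\le1/20$. The constants $\delta,d,\ell$ below are chosen in this order and depend only on $\varepsilon$ and $M$. We then let $r\to\infty$.

Put $t=(1+8\varepsilon)\sqrt{2\ln r}$ and $w=(e_1+\dots+e_r)/\sqrt r$, and define
$$U=\{v:(Ov)_i+\delta t\,w^\top Ov\le t,\ i=1,\dots,r\}.$$
For $t'>tr/(r-1)$, mass $t'^{-2}$ at each point $t'O^\top(e_i-w/\sqrt r)$ is a witness for $U$ of total mass $r/t'^2$. By Lemma 2(ii), it suffices to show that $U$ fails each test $(Q,\beta)$ with probability at most $1/(2M)$.

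**(Near points)** Let $N=\{v:\sigma(v)\le1+4\varepsilon\}$ and $p(v)=\Psi(1/(\sigma(v)\sqrt\varepsilon))$, with $p(0)=0$. For nonzero $v\in N$, (9) gives
$$\Pr\{v\notin U\}\le r\Psi\Big(\frac{(1-\varepsilon)t}{\sigma(v)}\Big)+\Psi\Big(\frac{\varepsilon}{\delta\sigma(v)}\Big)\le\frac{p(v)}{4M}$$
for small $\delta$ and large $r$. Here we used $(1-\varepsilon)(1+8\varepsilon)>1+4\varepsilon$.

By Markov's inequality, $Q(N\cap U)\ge\int_N(1-p)\,dQ$ except with probability at most $1/(4M)$. It remains to supply the mass $\Delta=\beta-\int_N(1-p)\,dQ$ from outside $N$. We may assume $\Delta>0$.

**(Far points)** Put $q=\Phi(-1/\delta)$. Choose a polytope in $\mathbb R^d$ between the balls of radii $\sqrt{d/(1-2\varepsilon)}$ and $(1+2\varepsilon)\sqrt d$, and let $Z$ be the cylinder over it. Then $W(Z)\le1-2\varepsilon$. For large $d$ and then large $K$, a random rotation of $Z$ contains any given $v\notin N$ with probability at most $q/4$.

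Let $S$ be any intersection of at most $\ell^2$ centered slabs of half-width $\ell/\sqrt\varepsilon$. Intersect it with a random slab of half-width $1/\sqrt\varepsilon$ and a random rotation of $Z$. The result has $W\le1$ and a bounded number of rows, so it passes. Averaging gives
$$Q(S\setminus N)\ge4\Delta/q.\tag{14}$$

Define $\eta_1,\dots,\eta_\ell$ successively by conditioning $Q$ on sets $S\setminus N$ of this form. For $\eta_j$, take as slab normals the top $\ell$ eigenvectors of each matrix $\int\hat v\hat v^\top d\eta_i$ with $i<j$. These matrices have trace one, and $|v|\ge\sqrt K$ outside $N$. Hence, for $i<j$,
$$\iint(\hat v^\top\hat z)^2\,d\eta_i(v)\,d\eta_j(z)\le\frac1\ell+\frac{\ell^2}{\varepsilon K}.$$
The average $\eta$ of the $\eta_j$ therefore has mean squared inner product at most $2/\ell+o(1)$. By (14), it also satisfies $\eta\le\frac q{4\Delta}Q$, and it is carried by the complement of $N$.

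Let $A_v$ be the event $w^\top Ov\le-\sigma(v)/\delta$. Two-dimensional marginals of $X$ converge to standard Gaussians in total variation. For Gaussians with correlation $c$, the covariance of two half-line indicators is at most $|c|$. Consequently $\eta\{v:A_v\}$ has mean $q+o(1)$ and variance at most $\sqrt{2/\ell}+o(1)$. For large $\ell$, it is at least $q/2$ except with probability at most $1/(8M)$.

The quantity $\eta\{v:\max_{i\le r}(Ov)_i>t\sigma(v)\}$ has mean at most $r\Psi(t)=o(1)$. It is thus at most $q/4$ except with probability at most $1/(8M)$.

A point satisfying both $A_v$ and $\max_{i\le r}(Ov)_i\le t\sigma(v)$ lies in $U$. Outside the exceptional events, $\eta(U)\ge q/4$, and so $Q(U\setminus N)\ge\Delta$. The three exceptional probabilities sum to at most $1/(2M)$, as required. ∎
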